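# A SHORT PROOF OF THE ITERATION BOUND FOR AN INTERIOR-POINT ALGORITHM BASED ON THE TRANSFORMATION $\psi(t)=t^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anane, Khaldi and Achache proposed a full-Newton step algorithm for linear optimization based on the transformation $\psi(t)=t^{3/2}$. Their main theorem states that, from a strictly feasible point with proximity at most $1$ for $\mu^0=\frac12$, the algorithm with $\theta=\frac{1}{10\sqrt{2n}}$ reaches duality gap $\varepsilon$ in $\mathscr O(\sqrt n\log\frac n\varepsilon)$ iterations. We give a short, self-contained proof, with the same neighborhood and for every $0<\theta\le\frac1{12\sqrt n}$. Once the Newton step is written in a symmetric form, one scalar inequality yields strict feasibility, quadratic decrease of the proximity, and the bound on the duality gap.

**Keywords.** Algebraically equivalent transformation; Full-Newton step; Linear optimization; Iteration bound.

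**2020 Mathematics Subject Classification.** 90C05, 90C51.

## 1. INTRODUCTION

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the linear optimization (LO) problem

$$\min_x\{c^Tx:\ Ax=b,\ x\ge0\}\tag{$\mathscr P$}$$

together with its dual

$$\max_{(y,z)}\{b^Ty:\ A^Ty+z=c,\ z\ge0\}.\tag{$\mathscr D$}$$

Full-Newton step methods for this pair are treated in the book of Roos, Terlaky and Vial [8]. Darvay [2] obtained further search directions by applying a function $\psi$ to the centering equation before linearizing it, and analyzed $\psi(t)=\sqrt t$. This device is called an algebraically equivalent transformation (AET). Kheirfam and Nasrollahi [5] considered integer powers of $\sqrt t$, and Grimes and Achache [3] used an AET for monotone linear complementarity problems. Illés, Rigó and Török [4] gave a common analysis for a class of functions $\psi$, which Lee and Yun [6] recently carried over to infeasible methods.

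Anane, Khaldi and Achache [1] studied $\psi(t)=t^{3/2}$ with threshold $\tau=1$ and update parameter $\theta=\frac1{10\sqrt{2n}}$. Their main result [1, Theorem 3.2] is an $\mathscr O(\sqrt n\log\frac n\varepsilon)$ iteration bound. It rests on the invariance of the neighborhood [1, Theorem 3.1] and on seven lemmas. The proof estimates the product of the scaled directions in two norms, obtains feasibility by continuity in a step length, and passes to a second proximity measure and back. It uses the convexity or monotonicity of four auxiliary functions. The general analysis in [6] follows a similar plan.

In this paper, we prove both theorems of [1] without these steps. We write the new scaled primal and dual vectors as $a+s$ and $a-s$. Each coordinate of $a$ is a Newton iterate for the scalar equation $t^3=1$, and is at least $1$. The norm of $s$ is exactly one third of the proximity. Feasibility is then immediate, and the new proximity can be bounded coordinate by coordinate. The argument uses only elementary algebra and the triangle inequality. It also gives a smaller contraction constant, which repairs a numerical step in [1] (Remark 3.2).

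Several ingredients come from earlier work. The use of the difference of the scaled directions, which has the same norm as their sum, is standard [1, 2, 8]. Our formula (3.4) is the analogue of Darvay's identity for $\psi(t)=\sqrt t$, where all $a_i$ equal $1$. The inequality $a_i^2\ge1$ appears, in expanded form, among the conditions defining the class of [4]; see [6, Definition 2.2]. For the classical direction, Mehlhorn and Saxena [7] prove positivity by a sign argument instead of continuity. The splitting (3.5) is used in [1], and the final count of iterations is the usual one. Our contribution is Lemma 3.1 and the way it reduces the whole analysis of a Newton step to Lemma 3.2.

Section 2 describes the algorithm, Section 3 contains the proof, and Section 4 concludes. Since the algorithm is unchanged, we refer to [1] for numerical results.

We write $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. Products, quotients, powers, scalar functions and inequalities of vectors are understood coordinatewise.

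## 2. THE FULL-NEWTON STEP ALGORITHM FOR LO

This section fixes the setting of [1].

**2.1. The central path.** A triple $(x,y,z)$ is *strictly feasible* if $Ax=b$, $A^Ty+z=c$, $x>0$ and $z>0$. Its duality gap is $c^Tx-b^Ty=x^Tz$, and it is an *$\varepsilon$-approximate solution* if $x^Tz\le\varepsilon$. The central path consists of the strictly feasible triples with $xz=\mu e$ for some $\mu>0$. Put

$$v=\sqrt{\frac{xz}{\mu}},\qquad f(t)=t-t^{-2}\quad(t>0).$$

The proximity measure of [1] is

$$\delta(xz;\mu)=\|f(v)\|.$$

**2.2. The search directions.** Linearizing $\psi(xz/\mu)=\psi(e)$ with $\psi(t)=t^{3/2}$ at a strictly feasible triple gives

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z=0,\qquad z\Delta x+x\Delta z=\frac{2\mu}3\,(v^{-1}-v^2).\tag{2.1}$$

This system has a unique solution, because $A\operatorname{diag}(x/z)A^T$ is positive definite. The full-Newton step

$$(x_+,y_+,z_+)=(x+\Delta x,\ y+\Delta y,\ z+\Delta z)$$

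preserves the equality constraints. By (2.1), the scaled directions $d_x=v\Delta x/x$ and $d_z=v\Delta z/z$ satisfy

$$d_x+d_z=-\tfrac23f(v),\qquad d_x^Td_z=\tfrac1\mu\,\Delta x^T\Delta z=0.\tag{2.2}$$

**2.3. The algorithm.** The default update parameter in [1] is $\theta=\frac1{10\sqrt{2n}}$.

> **Algorithm 2.3.**
>
> **Input:** $\varepsilon>0$, $\theta\in(0,1)$, $\mu^0>0$, and a strictly feasible $(x^0,y^0,z^0)$ with $\delta(x^0z^0;\mu^0)\le1$.
>
> Start from $(x,y,z)=(x^0,y^0,z^0)$ and $\mu=\mu^0$.
>
> **While** $x^Tz>\varepsilon$:
> 1. replace $\mu$ by $(1-\theta)\mu$;
> 2. solve (2.1) and replace $(x,y,z)$ by $(x_+,y_+,z_+)$.

We denote by $(x^k,y^k,z^k)$ and $\mu^k=(1-\theta)^k\mu^0$ the values after $k$ repetitions of steps 1 and 2.

## 3. COMPLEXITY ANALYSIS OF ALGORITHM 2.3

We begin with the scalar inequality on which the analysis rests.

**Lemma 3.1.** *Let $g(t)=2t+t^{-2}-3$. For all $t>0$,*

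$$0\le g(t)\le\tfrac12f(t)^2,\tag{3.1}$$

*and consequently*

$$\tfrac32(1-t^{-2})\le f(t)\le3(t-1).\tag{3.2}$$

*Proof.* We have

$$g(t)=(1-t^{-1})^2(2t+1),\qquad f(t)^2=(1-t^{-1})^2(t+1+t^{-1})^2.$$

Since $(t+1+t^{-1})^2\ge4t(1+t^{-1})>2(2t+1)$, this gives (3.1). Each inequality in (3.2) is a rearrangement of $g(t)\ge0$. $\square$

The next lemma contains everything we need about a Newton step.

**Lemma 3.2.** *Let $(x,y,z)$ be strictly feasible, let $\mu>0$, and put $\delta=\delta(xz;\mu)$. If $\delta<3$, then $(x_+,y_+,z_+)$ is strictly feasible. If $\delta\le\frac32$, then also*

$$x_+^Tz_+\le2n\mu\qquad\text{and}\qquad\delta(x_+z_+;\mu)\le\tfrac59\,\delta^2.$$

*Proof.* Put $a=v+\frac12(d_x+d_z)$ and $s=\frac12(d_x-d_z)$, so that

$$x_+=\frac xv\,(a+s),\qquad z_+=\frac zv\,(a-s).$$

By (2.2), $a=e+\frac13g(v)$ and $\|s\|=\frac12\|d_x+d_z\|$. Hence (3.1) and (2.2) give

$$e\le a\le\left(1+\tfrac16\delta^2\right)e,\qquad\|s\|=\tfrac13\delta.\tag{3.3}$$

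If $\delta<3$, then $a\pm s>0$, which proves strict feasibility. Moreover, $v_+=\sqrt{x_+z_+/\mu}$ satisfies

$$v_+^2=a^2-s^2,\qquad\text{so}\qquad e-s^2\le v_+^2\le a^2.\tag{3.4}$$

Now let $\delta\le\frac32$. Then $a\le\frac{11}8e<\sqrt2\,e$, so $x_+^Tz_+=\mu\|v_+\|^2\le2n\mu$. Also $s^2\le\frac14e$, and inserting (3.4) into (3.2) yields

$$-2s^2\le-\frac{3s^2}{2(e-s^2)}\le f(v_+)\le3(a-e)=g(v)\le\tfrac12f(v)^2.$$

Therefore

$$\|f(v_+)\|^2\le\sum_{i=1}^n\left(4s_i^4+\tfrac14f(v_i)^4\right)\le4\|s\|^4+\tfrac14\delta^4=\tfrac{97}{324}\,\delta^4\le\left(\tfrac59\delta^2\right)^2.\qquad\square$$

It remains to control the update of $\mu$.

**Lemma 3.3.** *Let $x,z>0$, $\mu>0$ and $0<\theta\le\frac1{12\sqrt n}$. If $\delta=\delta(xz;\mu)\le1$, then*

$$\delta(xz;(1-\theta)\mu)\le\delta+\tfrac13.$$

*Proof.* The update multiplies $v$ by $\lambda=(1-\theta)^{-1/2}$. Here $1<\lambda\le1+\theta$, because $(1+\theta)^2(1-\theta)=1+\theta(1-\theta-\theta^2)\ge1$. For $t>0$,

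$$f(\lambda t)=\lambda^{-2}f(t)+f(\lambda)\,t.\tag{3.5}$$

We have $t\le1+|f(t)|$, since $f(t)\ge t-1$ for $t\ge1$. As $f(\lambda)>0$ and $\lambda^{-2}+f(\lambda)=\lambda$, it follows from (3.5) and (3.2) that

$$|f(\lambda t)|\le\lambda|f(t)|+f(\lambda)\le(1+\theta)|f(t)|+3\theta.$$

Thus $\|f(\lambda v)\|\le(1+\theta)\delta+3\theta\sqrt n\le\delta+4\theta\sqrt n\le\delta+\frac13$. $\square$

**3.1. Iteration bound.** Since $10\sqrt2>12$, the following theorem contains [1, Theorem 3.2] and the explicit count in [1, Lemma 3.7].

**Theorem 3.1.** *Let $0<\theta\le\frac1{12\sqrt n}$ and $\mu^0>0$, and let $(x^0,y^0,z^0)$ be strictly feasible with $\delta(x^0z^0;\mu^0)\le1$. Then all iterates of Algorithm 2.3 are strictly feasible and satisfy $\delta(x^kz^k;\mu^k)\le1$. For $\varepsilon>0$ and $k\ge1$,*

$$(x^k)^Tz^k\le\varepsilon\qquad\text{whenever}\qquad k\ge\frac1\theta\log\frac{2n\mu^0}\varepsilon.$$

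*In particular, for $\theta=\frac1{10\sqrt{2n}}$, $\mu^0=\frac12$ and $0<\varepsilon<n$, the algorithm returns an $\varepsilon$-approximate solution after at most*

$$\left\lceil10\sqrt{2n}\,\log\frac n\varepsilon\right\rceil$$

*iterations.*

*Proof.* Suppose that an iteration starts at a strictly feasible point with proximity at most $1$. By Lemma 3.3, the proximity after the update of $\mu$ is at most $\frac43$. By Lemma 3.2, the Newton step then gives a strictly feasible point with gap at most $2n\mu$ and proximity at most

$$\tfrac59\left(\tfrac43\right)^2=\tfrac{80}{81}<1.$$

By induction this holds in every iteration. Hence, for $k\ge1$,

$$(x^k)^Tz^k\le2n\mu^0(1-\theta)^k\le2n\mu^0\exp(-k\theta),$$

and the iteration bounds follow. $\square$

The proof is now complete. The remarks below compare its details with [1].

**Remark 3.1.** The algorithm in [1] updates $\mu$ first, as above, whereas [1, Theorem 3.1] concerns a Newton step followed by an update. The same lemmas cover that order: for $0<\theta\le\frac1{12\sqrt n}$, a proximity of at most $1$ becomes at most $\frac59+\frac13=\frac89$.

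That theorem also states, for all $\delta<3$ and $\theta\in(0,1)$, that

$$\delta(x_+z_+;(1-\theta)\mu)\le\delta(x_+z_+;\mu)+\frac{3\theta\sqrt{2n}}{\sqrt{1-\theta}}.$$

We do not need this estimate, but it follows by taking norms in (3.5) at $t=v_+$. Indeed, $f(\lambda)=\lambda\left(1-(1-\theta)^{3/2}\right)\le\frac32\theta\lambda$ by Bernoulli's inequality, $\|v_+\|\le\frac52\sqrt n$ by (3.3) and (3.4), and $\frac{15}4<3\sqrt2$.

**Remark 3.2.** The contraction constant in [1, Lemma 3.5] is $C=\frac{49}{24}-\frac78\sqrt2\approx0.804$, for $\delta\le1$. With the default $\theta$, the proof of [1, Theorem 3.1] bounds the new proximity by $C+\frac3{10\sqrt{1-\theta}}$. This exceeds $1.1$, so it does not give the required bound $1$. The constant $\frac59$ of Lemma 3.2 closes this gap, and the theorem holds as stated.

**Remark 3.3.** Our stopping rule is the one given in the text of [1, Section 2.3]. The pseudocode there stops when $n\mu<\varepsilon$. This does not change the iterates, and that test is met within the same iteration bound. After at least one iteration it guarantees $x^Tz\le2n\mu<2\varepsilon$.

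## 4. CONCLUSION AND FUTURE WORK

We proved the iteration bound of [1] for the original search direction, neighborhood and default parameters. The representation $a\pm s$ and inequality (3.1) replace the separate treatments of feasibility, proximity and duality gap. For $\psi(t)=t^{q/2}$ with $q\ge1$, the coordinates of $a$ are Newton iterates for $t^q=1$, and so are again at least $1$. It would be interesting to see whether the same approach shortens the analysis of these directions and of the class in [4].
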